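# Strategyproofness Rules Out Bounded Ex-post Ordinal Envy with Three or More Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized mechanisms that assign all of $m$ indivisible items to $n$ agents. For every fixed $n\ge3$ and $k$, we prove that once $m$ is large enough, no mechanism is both strategyproof in expectation and ex-post *envy-free up to $k$ items* in the stochastic dominance sense (sd-EF$k$). No efficiency, symmetry or ex-ante fairness axiom is assumed, and the mechanism may use cardinal reports. Quantitatively, if item values lie in $[0,1]$ and a misreport gains at most $\gamma$, then $k+\gamma=\Omega(\sqrt{\log m})$ for fixed $n\ge3$. A random balanced partition attains $k=O(\log m)$ with $\gamma=0$, and first-choice maximality can be added with $\gamma=2$.

## 1 Introduction

Can a lottery make truthful reporting optimal while keeping every one of its outcomes nearly envy-free? The question arises whenever courses, shifts or papers are assigned on the basis of rankings. The natural fairness guarantee in that setting is sd-EF1: envy disappears after removing one item, for every additive utility consistent with the agent's ranking.

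Several mechanisms provide this guarantee ex-post. The PS-Lottery combines it with ex-ante envy-freeness and efficiency [Aziz et al., 2024]. The two generalized Boston mechanisms of Guo et al. [2023] combine it with *first-choice maximality* (FCM) and *Pareto efficiency* (PE). None of them is strategyproof. Random serial dictatorship with quotas is strategyproof [Hosseini and Larson, 2019], but its ex-post envy grows linearly with $m$.

The known explanations of this gap rely on efficiency. Guo et al. [2023] show that weak strategyproofness conflicts with the combination of FCM, PE, sd-EF1 and neutrality. Bu and Tao [2025] show that strategyproofness conflicts with bounded envy together with Pareto optimality. For two agents, dropping efficiency removes the conflict. This leaves a basic question: *if nothing else is required, can a strategyproof mechanism be ex-post sd-EF1, or at least sd-EF$k$ for a constant $k$?*

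**Table 1:** Incentives and ex-post fairness for randomized mechanisms, with $n$ fixed and $m$ arbitrary.

| Source | Agents | Incentives | Ex-post fairness | Other axioms | Possible? |
|---|---|---|---|---|---|
| Guo et al. | $2$ | weak SP | sd-EF1 | FCM, PE, neutrality | N |
| Bu and Tao | $2$ | SP | cardinal EF$k$ | Pareto optimality | N |
| Bu and Tao | $2$ | SP | EF1 | none | Y |
| Bu and Tao | any | SP | cardinal envy bounded in terms of $n$ | none | Y |
| Proposition 1 | any | SP | sd-EF$k$, $k=O(\log m)$ | none | Y |
| **Theorem 2** | $\ge3$ | $\gamma$-SP | sd-EF$k$, $k+\gamma=o(\sqrt{\log m})$ | **none** | **N** |

**Our contributions.** We answer the question negatively for every $n\ge3$, assuming only that all items are assigned.

- Every mechanism that is ex-post sd-EF$k$ and manipulable by at most $\gamma$ has $k+\gamma\ge c_n\sqrt{\log m}$, even if it elicits cardinal utilities (Theorem 2).
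- The main step embeds three arbitrary rankings among decoy items, so that such a mechanism creates only $O(k+\gamma)$ gains from trade on the sets that matter (Theorem 1).

**Related work and discussion.** Deterministic truthful mechanisms cannot guarantee EF1 even for two agents [Amanatidis et al., 2017]. For randomized mechanisms, Kojima [2009] proves a conflict between weak strategyproofness, ex-ante efficiency and ex-ante envy-freeness. Bu and Tao [2025] show that equal division cannot always be implemented by EF1 assignments for three agents. That concerns one fixed rule, whereas our bound applies to all rules. Our theorem does not subsume the impossibility of Guo et al., who use weak strategyproofness.

Two positive results delimit ours. If envy is measured only by the reported cardinal utility, it can be bounded independently of $m$ [Bu and Tao, 2025], in fact by $O(\sqrt n)$ items [Connor et al., 2026]. For the maximin share, strategyproofness costs ordinal mechanisms almost nothing [Babaioff et al., 2026].

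We use the three permutations of Newman et al. [2012] and the martingale that Franks [2018] introduced to analyze them. Changing the reports of like-minded agents one at a time is a standard device in random assignment [Bogomolnaia and Moulin, 2001]. Lemma 2 is in the spirit of the posted-price theorem of Hagerty and Rogerson [1987].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the agents and $M$ a set of $m$ items. A *prefix* of a linear order is a possibly empty set of top-ranked items. For $z\in\mathbb R^M$ we write $z(S)=\sum_{o\in S}z(o)$, and $\mathbf 1_S$ is the indicator of $S$.

**Reports, assignments, and mechanisms.** A *report* $(\succ,v)$ consists of a strict order on $M$ and a valuation $v\in[0,1]^M$ that is weakly decreasing along it. An *assignment* is a partition $(A(1),\dots,A(n))$ of $M$. A *mechanism* maps each profile of reports to a lottery over assignments. The *surplus* of agent $i$ is the vector
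$$y_i(o)=\Pr[o\in A(i)]-1/n .$$
For $G\subseteq N$ let $y_G=\sum_{i\in G}y_i$, so that $y_N=0$. If some reports are drawn at random, independently, probabilities include that randomness.

### 2.1 Desirable Properties

Let $k\ge1$ be an integer and $\gamma\ge0$. An assignment satisfies:

(i) **sd-EF$k$** if $|A(i)\cap S|\le|A(j)\cap S|+k$ for all agents $i,j$ and every prefix $S$ of $\succ_j$. For $k=1$ this is the EF1 of Guo et al. [2023].

(ii) **FCM** if every item that some agent ranks first goes to such an agent.

A mechanism satisfies these *ex-post* if all its possible outcomes do. A mechanism satisfies:

(i) **$\gamma$-strategyproofness ($\gamma$-SP)** if, whenever an agent $i$ changes her report to $(\succ,v)$, the quantity $v\cdot y_i$ decreases by at most $\gamma$. That is, an agent of true type $(\succ,v)$ gains at most $\gamma$ by lying. SP means $0$-SP.

(ii) **neutrality** if relabeling the items in the profile relabels the lottery in the same way.

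Suppose a mechanism is ex-post sd-EF$k$ and $S$ is a prefix of agent $j$ with probability one. The numbers $d_i=|A(i)\cap S|-|S|/n$ sum to zero and are at most $d_j+k$. Hence, for every $i$,
$$|y_i(S)|\le\mathbb E|d_i|\le n\,(y_j(S)+k).\tag{1}$$

### 2.2 The Special Case of Ordinal Mechanisms

A mechanism is *ordinal* if it ignores valuations. Every valuation is a nonnegative combination of prefix indicators, so for ordinal mechanisms SP is the usual sd-strategyproofness.

**Remark 1.** Allowing ties and zeros in $v$ is only a convenience. A mechanism defined for distinct positive values can be run on $(1-\frac1m)v+\frac1m u$, where $u\in(0,1]^M$ strictly decreases along $\succ$. This increases $\gamma$ by at most $2$.

## 3 Random Partition Mechanism

Standard discrepancy bounds give the following benchmark.

**Proposition 1.** *For all $n,m\ge2$ and some $k=O(n\log m)$, there is an ordinal SP mechanism that is ex-post sd-EF$k$. There is also an ordinal $2$-SP mechanism that is ex-post FCM and sd-EF$(k+1)$. For $n=2$ one can take $k=1$.*

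*Proof.* Any $n$ orders of at most $m$ items admit a two-coloring with imbalance $O(n\log m)$ on every prefix [Bohus, 1990]. If every restriction of a set system has two-color discrepancy at most $d$, there is an $n$-coloring that gives each set $S$ exactly $|S|/n\pm O(d)$ items of each color [Doerr and Srivastav, 2003]. Give the color classes to the agents in uniformly random order. Every surplus is zero, so the mechanism is SP.

For $n=2$, pair consecutive items in each order and properly two-color the union of the two matchings. Every prefix then has imbalance at most one (compare Bu and Tao [2025]).

To obtain FCM, first give each first choice to an agent who ranks it first, and then partition the rest. This adds at most one item of envy. A misreport gains at most $1$ in the first stage and at most $1/n$ in the second. ∎

## 4 A Profile with Small Gains from Trade

A lower bound for equal division does not extend directly to other mechanisms. They may create surplus, and surplus can absorb rounding errors.

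**Example 1.** Start from equal division among three agents, and pair consecutive items in agent 3's order. On each pair where agents 1 and 2 disagree, let them exchange their shares in their preferred direction. These marginals are strategyproof. Agent 3's expected envy on a prefix is at most $1/3$, while the others may obtain surplus $\Omega(m)$. A similar device appears in Bu and Tao [2025].

We will suppress such trades by hiding the important items from the agents whose reports could arrange them.

**Conventions.** Put $\eta=k+\gamma\ge1$. We write $a\lesssim b$ for $a\le b+O(\eta)$, and $a\approx b$ for $|a-b|=O(\eta)$. Constants depend only on $n$ and on the number of classes of the partition under discussion.

For a partition $\mathcal P$ of the items, a *$\mathcal P$-set* is a union of classes. A report is *$\mathcal P$-simple* if each class is an interval of its order and its valuation is constant on each class.

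### 4.1 Exchange Rules

Let $D$ be a set of between $2$ and $n$ agents, and let $X$ be a set of items. An *exchange rule* maps profiles of reports on $X$ to vectors $y_i\in[-1,1]^X$, $i\in D$. It must satisfy the following for every partition $\mathcal P$, every $\mathcal P$-simple profile and every $\mathcal P$-set $S$:

- **(R1)** $y_D(S)\approx0$.
- **(R2)** If $S$ is a prefix of $j$, then $y_i(S)\lesssim y_j(S)$ for all $i$.
- **(R3)** If $i$ changes to a $\mathcal P$-simple report $(\succ,v)$, then $v\cdot y_i$ decreases by at most $O(\eta)$.

Constants in this subsection may also depend on those in (R1)–(R3). If the $\mathcal P$-set $S$ is a prefix of $j$, then (R1) and (R2) give
$$y_j(S)\gtrsim0\quad\text{and}\quad|y_i(S)|\lesssim n\,y_j(S)\ \text{ for all }i.\tag{2}$$
Agents who share the prefix $S$ have the same surplus on it, up to $O(\eta)$. In particular, if $S$ is a prefix of everyone, then all $y_i(S)\approx0$.

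Let $U,I,J\subseteq X$ be disjoint, let $\emptyset\ne G\subsetneq D$, and let $H=D\setminus G$. A *$(U,I,J)$-swap for $G$* is a profile in which

- members of $G$ rank $U$ first, then $I$, then $J$, then the rest, and
- members of $H$ rank $U$ first, then $J$, then $I$, then the rest.

The swap is *greedy* if the valuations are $\mathbf 1_{U\cup I}$ in $G$ and $\mathbf 1_{U\cup J}$ in $H$. Let $\tau_G(U,I,J)$ be the maximum of $y_G(I)$ over greedy swaps, and let $\tau=\sum_G\tau_G$. Thus $\tau$ measures how much $I$ can be traded against $J$ just below $U$.

All lemmas are proved in the Appendix.

**Lemma 1.** *Consider a $\mathcal P$-simple profile.*

*(i) Suppose a $\mathcal P$-set $S$ is a prefix of all members of $G$. If they change to $\mathcal P$-simple reports with prefix $S$ and valuation $\mathbf 1_S$, then $y_G(S)$ decreases by at most $O(\eta)$.*

*(ii) If the profile is a $(U,I,J)$-swap for $G$ and $U,I,J$ are $\mathcal P$-sets, then $y_G(I)\lesssim\tau_G(U,I,J)$, with $\approx$ if the swap is greedy.*

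*Moreover, $0\lesssim\tau_G(U,I,J)\lesssim n|J|$ and $\tau(U,I,J)\approx\tau(U,J,I)$.*

The next lemma says that trades available at consecutive positions can mostly be carried out together.

**Lemma 2.** *For disjoint $U,I_1,I_2,J$,*
$$\tau(U,I_1\cup I_2,J)\gtrsim\tfrac34\big(\tau(U,I_1,J)+\tau(U\cup I_1,I_2,J)\big).$$

The supply of $J$ is limited, so large trades can be available only at few positions.

**Lemma 3.** *There is a constant $c$ with the following property. Let $B_0,\dots,B_L$ partition $X$ into sets of size $\beta\ge1$, and let $U_\ell=B_0\cup\dots\cup B_{\ell-1}$. Call $\ell\in\{0,\dots,L-1\}$ exceptional if $\tau(U_\ell,I,J)>c\eta$ for some $I\subseteq B_\ell$ and $J\subseteq B_L$. Then at most $c\beta^2$ indices are exceptional.*

### 4.2 The Construction

Let $n\ge3$, and let $Q$ be a nonempty set with three orders $\pi_1,\pi_2,\pi_3$. Put $\pi_j=\pi_3$ for $j>3$. Let $\mathcal K$ consist of $\{1\}$, $\{2\}$ and all subsets of $\{3,\dots,n\}$, including $\emptyset$. For $K\in\mathcal K$, let $\pi_K$ be the common order of its members, with $\pi_\emptyset=\pi_3$.

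**Items.** The items form *layers*, each a copy of $Q$. The copies of $p\in Q$ form *column* $p$. One layer is $Q$ itself.

For $K\in\mathcal K$, in order of decreasing size, we create a set $Z_K$ of new layers, which are the decoys for $K$. Define
$$F_K=Q\cup\bigcup_{K'\in\mathcal K,\,K'\supsetneq K}Z_{K'},\qquad L_K=c^*|F_K|^2,\qquad|Z_K|=L_K|F_K|,\qquad C_K=F_K\cup Z_K.$$
The integer $c^*$ depends only on $n$ and is chosen below. The item set is $M=C_\emptyset$. For $K\subseteq N$ outside $\mathcal K$, put $C_K=F_K=Q$. We write $C_j$ for $C_{\{j\}}$. For $j\in K$ we have $C_K\subseteq C_j$ and $C_K\subseteq F_{K\setminus\{j\}}$.

Given a *position* $\ell_K\in\{0,\dots,L_K-1\}$, split $Z_K$ into two *cells*. The cell $Z_K^-$ consists of the first $\ell_K|F_K|/|Q|$ layers, and $Z_K^+$ consists of the rest. A cell is *sorted* if it is ordered by columns according to $\pi_K$, with ties broken by layer. A *segment* of a cell is its part in an interval of columns under $\pi_K$.

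**Reports.** An order is *$K$-framed* if it lists

1. the sorted cells $Z_{K'}^-$ with $K'\not\supseteq K$, by increasing $|K'|$;
2. the set $C_K$, in any order;
3. the sorted cells $Z_{K'}^+$ with $K'\not\supseteq K$, by decreasing $|K'|$.

Ties between sets of equal size are broken in a fixed way.

The *native report* of agent $j$ is random. It has valuation zero and a $\{j\}$-framed order that ranks $C_j$ by columns according to $\pi_j$, with each column ordered uniformly at random. Let $V_j$ be the set of items above $C_j$ in this order.

**Example 2.** For $n=3$, agent 1's native order is
$$Z_\emptyset^-,\ Z_{\{2\}}^-,\ Z_{\{3\}}^-,\ \big[\,Q\cup Z_{\{1\}}\text{ by }\pi_1\,\big],\ Z_{\{3\}}^+,\ Z_{\{2\}}^+,\ Z_\emptyset^+ .$$
It reveals neither which items of the bracket belong to $Q$ nor the position $\ell_{\{1\}}$.

**Profiles.** An order *respects* $K\in\mathcal K$ if it ranks $Z_K^-$ above $F_K$ above $Z_K^+$ and sorts both cells. A $K$-framed order respects every $K'\in\mathcal K$ with $K'\not\supseteq K$.

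A partition of $M$ is *free on* a set $E$ if each class is either a subset of $E$ or a segment of a cell disjoint from $E$.

Let $K\subseteq N$. In a *$(K,\mathcal P)$-profile*, the members of $K$ submit native reports. Everyone else submits a $\mathcal P$-simple report that respects all $K'\in\mathcal K$ with $K'\subsetneq K$. The profile is *proper* if these reports also respect $K$ whenever $K\in\mathcal K$. We say that

- $K$ is *quiet* for $\mathcal P$ if $y_i(W)\approx0$ at every proper $(K,\mathcal P)$-profile, for all agents $i$ and classes $W$;
- $K$ is *half-quiet* for $\mathcal P$ if $y_i(W)\approx0$ at every $(K,\mathcal P)$-profile, for all agents $i$ and classes $W$ with $i\in K$ or $W\not\subseteq C_K$.

**Lemma 4.** *Let the mechanism be $\gamma$-SP and ex-post sd-EF$k$, and let $\mathcal P$ be free on $C_K$.*

*(i) If $j\in K$ and $K\setminus\{j\}$ is quiet for $\mathcal P$, then $y_j(W)\approx0$ for every class $W$ at every $(K,\mathcal P)$-profile.*

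*(ii) If $K\setminus\{j\}$ is quiet for $\mathcal P$ for all $j\in K$, then $K$ is half-quiet for $\mathcal P$.*

**Theorem 1.** *For each $n\ge3$ there is $c^*$ with the following property. For any $Q,\pi_1,\pi_2,\pi_3$ and any neutral, $\gamma$-SP, ex-post sd-EF$k$ mechanism on $M$, the positions can be chosen so that, when all reports are native:*

*(i) $y_i(Q)\approx0$ and $y_i(W)\approx0$ for every agent $i$ and segment $W$;*

*(ii) $y_b(S)\approx0$ for $b\in\{1,2\}$, $a\in\{1,2,3\}\setminus\{b\}$ and every prefix $S\subseteq Q$ of $\pi_a$.*

*The constants depend only on $n$.*

*Proof.* Steps 1–3 choose positions such that each $K\in\mathcal K$ is quiet for every partition free on $F_K$.

In Steps 1 and 2, fix $K\in\mathcal K$ and all positions except $\ell_K$. Assume that $K$ is half-quiet for every partition free on $C_K$. This assumption does not involve $\ell_K$: neither the native reports of $K$ nor the conditions on the other reports distinguish $Z_K^-$ from $Z_K^+$.

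**Step 1: Most positions allow little trade.** Let $D=N\setminus K$, so $|D|\ge2$. Extend each report on $C_K$ to a $K$-framed report with value $1$ above $C_K$ and $0$ below. With the members of $K$ native, the surpluses of $D$ on $C_K$ form an exchange rule. Indeed, extend a partition of $C_K$ by the whole cells outside it. By half-quietness, the members of $K$ and the items outside $C_K$ contribute only $O(\eta)$ to (R1)–(R3).

This rule does not depend on $\ell_K$. Permutations of $C_K$ that preserve columns also preserve the distribution of the native reports of $K$. By neutrality, they preserve $\tau$.

Apply Lemma 3 with $B_{L_K}=F_K$, and with $B_0,\dots,B_{L_K-1}$ the consecutive groups of layers of $Z_K$. Then $U_{\ell_K}=Z_K^-$. Any $I\subseteq F_K$ can be exchanged with its copy in $B_{\ell_K}$ by a permutation that preserves columns. Let $c_K$ be the constant of Lemma 3. Unless $\ell_K$ is one of at most $c_K|F_K|^2$ exceptional values,
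$$\tau(Z_K^-,I,F_K\setminus I)\le c_K\eta\quad\text{for all }I\subseteq F_K.\tag{3}$$

**Step 2: Inequality (3) makes $K$ quiet.** Let $\mathcal P$ be free on $F_K$, and take a proper $(K,\mathcal P)$-profile. By half-quietness, (R1), (R2) and (2) hold for the orders of $D$ restricted to $C_K$. Each class in $Z_K$, and $F_K$ itself, is a difference of two common prefixes of these restricted orders. All surpluses on these sets are therefore $\approx0$.

It remains to treat the classes $W_1,\dots,W_s$ inside $F_K$. Put
$$I_t=W_1\cup\dots\cup W_t,\qquad\|y\|=\max_{i\in D,\,t}|y_i(I_t)|.$$
Fix $i\in D$ and let $\mu=\max_t|y_i(I_t)|$. Each $W_t$ is a difference of two prefixes $Z_K^-\cup S$ of her restricted order, where $S\subseteq F_K$ is a $\mathcal P$-set. For such sets $|y_i(S)|\le2s\mu$. Thus (2) gives $\|y\|\lesssim4ns^2\mu$.

Let $t$ attain $\mu$. Replace $i$'s report by the extension of one of the following, with both cells sorted:

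- if $y_i(I_t)\ge0$, the order $Z_K^-,W_1,\dots,W_s,Z_K^+$ with valuation $\mathbf 1_{Z_K^-\cup I_t}$;
- otherwise, the order $Z_K^-,W_s,\dots,W_1,Z_K^+$ with valuation $\mathbf 1_{Z_K^-\cup(F_K\setminus I_t)}$.

The profile remains proper. By $\gamma$-SP, the new surplus satisfies $|y_i'(I_t)|\gtrsim\mu$. Hence $\|y\|\lesssim4ns^2\|y'\|$.

Do this once for each agent of $D$. Let $y^*$ be the final surplus and $G$ the set of agents with the forward order. If $G$ is $\emptyset$ or $D$, everyone ranks the classes alike and $\|y^*\|\approx0$. Otherwise, the profile is a $(Z_K^-,I_t,F_K\setminus I_t)$-swap for $G$, for every $t$. Then Lemma 1, (2) and (3) give $\|y^*\|\approx0$. In both cases $\|y\|\approx0$, so $K$ is quiet for $\mathcal P$.

**Step 3: Choosing all positions together.** By recursion on $|K|$, Lemma 4 and Steps 1–2 specify the constants for half-quietness, the number $c_K$, and the constants for quietness. The recursion starts at $K=\emptyset$, where half-quietness is vacuous. None of these constants depends on $c^*$, $Q$ or the positions. Choose $c^*>|\mathcal K|\max_Kc_K$.

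Draw the positions independently and uniformly. Say that $K$ *fails* if the assumption of Step 1 holds with the specified constants but (3) does not. Given the other positions, this has probability at most $c_K/c^*<1/|\mathcal K|$. So there are positions at which no $K$ fails, and we fix them.

A partition free on $C_K$ is free on $F_{K\setminus\{j\}}$ for each $j\in K$. Induction on $|K|$, using Lemma 4 and Step 2, now shows that each $K\in\mathcal K$ is quiet for every partition free on $F_K$.

**Step 4: Sets of agents with different orders.** Let $S\subseteq Q$, and let $\mathcal P$ consist of $S$, $Q\setminus S$ and at most three segments per cell. Say that agent $j$ *sees* $S$ if $S$ is a prefix of $\pi_j$ and
$$Y=V_j\cup\{\text{items of }C_j\text{ in the columns of }S\}$$
is a $\mathcal P$-set.

Suppose $K\notin\mathcal K$ is half-quiet for $\mathcal P$ and some $j\in K$ sees $S$. The sets $Y$ and $V_j\cup C_j$ are always prefixes of $j$, and her surplus on them is $\approx0$. By (1), so is everyone's. Subtracting the classes outside $C_K=Q$ gives $y_i(S)\approx y_i(Q)\approx0$ for all $i$. Thus $K$ is quiet for $\mathcal P$.

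For (i), take $S=\emptyset$ and let the given segment be a class. Every agent sees $S$. By induction with Lemma 4, every $K\subseteq N$ is quiet for $\mathcal P$, including $N$.

For (ii), cut at $S$ all cells contained in a set $C_j$ with $\min(j,3)=a$. These agents $j$ then see $S$. Every $K\subseteq N\setminus\{b\}$ outside $\mathcal K$ contains agent $3-b$ and an agent $j\ge3$, so one of its members sees $S$. By induction, $N\setminus\{b\}$ is quiet for $\mathcal P$. Lemma 4(i), with $K=N$ and $j=b$, gives $y_b(S)\approx0$. ∎

## 5 An Impossibility Result

We now choose $Q$. Theorem 1 controls the surplus of agents 1 and 2 only on prefixes of the *other* orders. We therefore need three orders that have high discrepancy and whose rank functions are linearly dependent.

Fix $h\ge1$. Label the words over $\mathbb Z_3$ of length at most $h$ by residues modulo $n$. The empty word has label $0$. If $u$ has label $r$, then $u0,u1,u2$ have labels $r-1,1,0$.

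For each $w\in\mathbb Z_3^h$, take a set $Q_w$ whose size lies in $\{1,\dots,n\}$ and is congruent to the label of $w$. Let $Q$ be their disjoint union. For a shorter word $u$, let $Q_u$ be the union of the $Q_w$ with $w$ extending $u$. Its size is congruent to the label of $u$.

For $a\in\{1,2,3\}$, let $\pi_a$ rank the sets $Q_w$ lexicographically by the digits $(w_d+a)\bmod3$, with any order inside each set. Let $S_a(w)$ be the prefix strictly above $Q_w$. The three shifted digits in each place sum to $3$. Hence, for uniformly random $w$,
$$\sum_{a=1}^3\Pr_w[p\in S_a(w)]\ \text{ is the same for all }p\in Q.\tag{4}$$

**Lemma 5.** *For every $T\subseteq Q$, the vector $\chi=\mathbf 1_T-\frac1n\mathbf 1_Q$ satisfies*
$$|\chi(Q)|+\sum_{a=1}^3\mathbb E_w|\chi(S_a(w))|\ \ge\ \frac{\sqrt h}{21n}-n-1 .$$

**Theorem 2.** *For every $n\ge3$ there is $c_n>0$ such that the following holds. If a mechanism assigns all of $m$ items to $n$ agents, is $\gamma$-SP, and is ex-post sd-EF$k$ with $k\ge1$, then*
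$$k+\gamma\ge c_n\sqrt{\log m}.$$

*Proof.* **Reductions.** We have $|Q|\le n3^h$ and $|Z_K|=c^*|F_K|^3$, and chains in $\mathcal K$ contain fewer than $n$ sets. So the construction uses at most $2^{Ch}$ items, where $C$ depends only on $n$. Take $h=\lfloor(\log_2m)/C\rfloor$. Since $\eta\ge1$, we may assume $h\ge1$, and it suffices to prove $\sqrt h=O(\eta)$.

Put any extra items at the bottom of all reports with value zero, and delete them from the outcome. Then average the mechanism over all relabelings of the remaining items. Both operations preserve the hypotheses, and the result is neutral. Choose the positions by Theorem 1, and let all reports be native.

**Expected surplus.** For $a\in\{1,2,3\}$, let $Y_a(w)$ consist of $V_a$ and the items of $C_a$ in the columns of $S_a(w)$. This set is always a prefix of agent $a$. It is the disjoint union of $S_a(w)$ and boundedly many segments. So Theorem 1(i) gives $y_i(Y_a(w))\approx y_i(S_a(w))$ for all $i$. By (4) and $y_i(Q)\approx0$,
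$$\sum_{a=1}^3\mathbb E_w\,y_i(S_a(w))\approx0\quad\text{for every }i.\tag{5}$$

For $b\in\{1,2\}$, Theorem 1(ii) and (5) give $\mathbb E_w\,y_b(S_b(w))\approx0$. Applying (1) to $Y_b(w)$ gives $\mathbb E_w|y_3(S_b(w))|\approx0$. Then (5) with $i=3$ gives $\mathbb E_w\,y_3(S_3(w))\approx0$. Therefore
$$\mathbb E_w\,y_a(Y_a(w))\approx0\quad\text{for }a=1,2,3.\tag{6}$$

**Realized assignments.** Let $\chi=\mathbf 1_{A(1)}-\frac1n\mathbf 1_M$ for the random outcome $A$. By (1) and (6), $\mathbb E_A\mathbb E_w|\chi(Y_a(w))|=O(\eta)$.

A segment $W$ of $Z_K^\pm$ is the difference of two prefixes of any agent $j\notin K$. By Theorem 1(i), her surplus on both prefixes is $\approx0$. So (1) gives $\mathbb E_A|\chi(W)|=O(\eta)$. The same argument applies to the prefix $V_1\cup C_1$. Subtracting the segments from $V_1\cup C_1$ and from $Y_a(w)$ yields
$$\mathbb E_A\Big[\,|\chi(Q)|+\sum_{a=1}^3\mathbb E_w|\chi(S_a(w))|\,\Big]=O(\eta).$$
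Lemma 5, with $T=A(1)\cap Q$, bounds the bracket from below for every outcome. Hence $\sqrt h=O(\eta)$. ∎

**Corollary 1.** *Fix $n\ge2$ and $k\ge1$. Ordinal sd-strategyproof mechanisms that assign all items and are ex-post sd-EF$k$ exist for every $m$ if and only if $n=2$.*

## 6 Conclusion and Future Work

When all items must be assigned to three or more agents, strategyproofness alone is incompatible with bounded ex-post ordinal envy. Giving up FCM, efficiency, neutrality or ex-ante fairness does not help, and neither does tolerating a bounded gain from manipulation.

For fixed $n\ge3$, the least envy of a strategyproof mechanism lies between $\Omega(\sqrt{\log m})$ and $O(\log m)$, and we leave this gap open. The least possible manipulability of an sd-EF1 mechanism is also unknown. Finally, our proof uses fairness on all prefixes. It does not decide whether strategyproofness is compatible with EF1 measured only by the reported cardinal utilities.

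## Appendix

### Proof of Lemma 1

(i) Change the reports one at a time. By (R3), the mover's surplus on $S$ drops by at most $O(\eta)$. Before and after each move, all members of $G$ have the same surplus on $S$ up to $O(\eta)$, by (R2). There are at most $n$ moves.

(ii) At a $\mathcal P$-simple swap, $U$ and $U\cup I\cup J$ are common prefixes. With (R1), this gives
$$y_G(U\cup I)\approx y_G(I)\approx y_H(J)\approx y_H(U\cup J).\tag{7}$$
Apply (i) to $G$ with $S=U\cup I$, and then to $H$ with $S=U\cup J$, keeping all orders. This makes the swap greedy and lowers $y_G(I)$ by at most $O(\eta)$. Hence $y_G(I)\lesssim\tau_G(U,I,J)$.

With the partition into $U,I,J$ and the rest, the same two moves lead from a maximizing greedy swap to any other greedy swap. This proves the approximate equality. The remaining claims follow from (2), (7) and $y_H(J)\le n|J|$. ∎

### Proof of Lemma 2

Let $\sigma=\tau(U,I_1,J)+\tau(U\cup I_1,I_2,J)$. Use the partition into $U,I_1,I_2,J$ and the rest, with a fixed order inside each class. Consider three orders that start with $U$, end with the rest, and rank the middle as
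$$\rho_0:\ J,I_1,I_2;\qquad\rho_1:\ I_1,J,I_2;\qquad\rho_2:\ I_1,I_2,J.$$
All profiles below are simple and use only these orders. Thus $y_i(U)\approx y_i(I_1\cup I_2\cup J)\approx0$ throughout.

**A bound at all such profiles.** We claim that
$$|y_i(I_1)|,\ |y_i(I_2)|\lesssim n\sigma.\tag{8}$$
Let $G'$ be the agents with order $\rho_1$ or $\rho_2$. If $G'$ is $\emptyset$ or $D$, then $I_1$ is a difference of common prefixes, so $y_i(I_1)\approx0$. Otherwise, moving $G'$ to $(\rho_1,\mathbf 1_{U\cup I_1})$ produces a $(U,I_1,J)$-swap. By Lemma 1, the original profile has $y_{G'}(U\cup I_1)\lesssim\sigma$. Now (2) bounds $|y_i(I_1)|$.

For $I_2$, argue in the same way with the agents who have order $\rho_0$ or $\rho_1$. They share the prefix $S=U\cup I_1\cup J$, and $y_i(S)\approx-y_i(I_2)$. Moving them to $(\rho_1,\mathbf 1_S)$ produces a $(U\cup I_1,I_2,J)$-swap for the other agents. Lemma 1, (7) and (2) complete the proof of (8).

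**The target profile.** Let $u_{s,t}$ take the values $1,\frac{1+s}2,\frac{1+t}2,\frac12,0$ on $U,I_1,I_2,J$ and the rest. Then
$$2u_{s,t}\cdot y_i\approx s\,y_i(I_1)+t\,y_i(I_2).$$
Put $\varepsilon=2^{-n-4}n^{-3}$ and fix $G$. Let $\Pi$ be the profile in which $G$ reports $(\rho_2,u_{1,\varepsilon})$ and $H$ reports $(\rho_0,u_{-\varepsilon,-1})$. Both are valid reports. We reach $\Pi$ in two ways, always moving one agent at a time.

**First path.** Start from the greedy $(U,I_1,J)$-swap in which $G$ has order $\rho_1$ and $H$ has order $\rho_0$. Here $y_G(I_1)\approx\tau_G(U,I_1,J)$.

Move $H$ to its target report. During these moves all $y_i(I_2)\approx0$, and the members of $H$ share an order. By (R3), $y_H(I_1)$ rises by at most $O(\eta/\varepsilon)=O(\eta)$. By (R1), $y_G(I_1)$ falls by at most $O(\eta)$.

Next move $G$. By (R3) and (8), each mover's surplus on $I_1$ falls by at most $2\varepsilon n\sigma+O(\eta)$. All members of $G$ share the prefix $U\cup I_1$ throughout. So at $\Pi$,
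$$y_G(I_1)\gtrsim\tau_G(U,I_1,J)-2\varepsilon n^3\sigma.$$

**Second path.** Start from the greedy $(U\cup I_1,I_2,J)$-swap in which $G$ has order $\rho_2$ and $H$ has order $\rho_1$.

Move $G$ first. During these moves all $y_i(I_1)\approx0$, so $y_G(I_2)$ falls by at most $O(\eta)$.

Then move $H$. Each mover's surplus on $I_2$ rises by at most $2\varepsilon n\sigma+O(\eta)$. All members of $H$ share the prefix $U\cup I_1\cup J$ throughout. So at $\Pi$,
$$y_G(I_2)\gtrsim\tau_G(U\cup I_1,I_2,J)-2\varepsilon n^3\sigma.$$

**Conclusion.** The profile $\Pi$ is a $(U,I_1\cup I_2,J)$-swap for $G$. Add the two bounds, apply Lemma 1(ii), and sum over the fewer than $2^n$ sets $G$. Up to $O(\eta)$, the total loss is at most $2^{n+2}\varepsilon n^3\sigma=\sigma/4$. ∎

### Proof of Lemma 3

Let $e\eta$ bound the error in Lemma 2. For an interval $\Lambda\subseteq\{0,\dots,L-1\}$ with first index $a$, put
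$$x(\Lambda)=\tau\Big(U_a,\bigcup_{\ell\in\Lambda}B_\ell,\ B_L\Big)-2e\eta.$$
For adjacent intervals, Lemma 2 gives
$$x(\Lambda\cup\Lambda')\ge\tfrac34\big(x(\Lambda)+x(\Lambda')\big).$$

Let $\ell\in\Lambda$, $I\subseteq B_\ell$ and $J\subseteq B_L$. Apply Lemma 2 three times, each time discarding a term that is $\gtrsim0$. First move the blocks before $B_\ell$ into the first argument. Then shrink the second argument to $I$. Finally, using the symmetry in Lemma 1, shrink the third argument to $J$. This gives
$$x(\Lambda)\gtrsim(3/4)^3\,\tau(U_\ell,I,J).$$
So if $c$ is large enough, every interval containing an exceptional index has $x(\Lambda)\ge\eta$.

By induction on $d$, an interval with at least $2^d$ exceptional indices has $x(\Lambda)\ge(3/2)^d\eta$. On the other hand, Lemma 1 gives $x(\Lambda)\lesssim2^nn\beta$. Since $\eta\ge1$, we get $(3/2)^d=O(\beta)$, and so $2^d\le(3/2)^{2d}=O(\beta^2)$. Increasing $c$ creates no new exceptional indices, which completes the proof. ∎

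### Proof of Lemma 4

(i) Every class lies inside or outside $C_j$. Call a $\mathcal P$-set $Y$ *available* if it is a prefix of some $\{j\}$-framed order in which all classes are intervals.

If $j$ changes to that order with valuation $\mathbf 1_Y$, the result is a proper $(K\setminus\{j\},\mathcal P)$-profile. Her surplus on $Y$ there is $\approx0$. By $\gamma$-SP, averaged over the random reports, $y_j(Y)\lesssim0$ at the original profile.

If an available set $Y$ contains all or none of $C_j$, it is also always a prefix of her native order. Then (1) gives $y_j(Y)\ge-k$, so $y_j(Y)\approx0$. Taking differences, $y_j(W)\approx0$ for every class outside $C_j$, and $y_j(V_j)\approx y_j(C_j)\approx0$.

For a class $W\subseteq C_j$, both $V_j\cup W$ and $V_j\cup(C_j\setminus W)$ are available. So $y_j(W)\lesssim0$ and $y_j(C_j\setminus W)\lesssim0$. Their sum is $\approx0$, and hence $y_j(W)\approx0$.

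(ii) Part (i) covers the members of $K$. A class $W\not\subseteq C_K$ is a segment of a cell $Z_{K'}^\pm$ with $K'\not\supseteq K$. Choose $j\in K\setminus K'$. Then $W$ is the difference of two $\mathcal P$-sets that are always prefixes of $j$, and her surplus on both is $\approx0$. By (1), $y_i(W)\approx0$ for all $i$. ∎

### Proof of Lemma 5

Let $\Delta$ be the left-hand side. Write $\chi[u]=\chi(Q_u)$, and let $w_{<d}$ be the first $d-1$ digits of $w$. Following Franks [2018], define
$$\xi_t=\sum_{d\le t}\big(\chi[w_{<d},w_d-1]-\chi[w_{<d},w_d+1]\big),$$
with digits taken modulo $3$. For uniformly random $w$ this is a martingale with $\xi_0=0$.

When $w_d=0$, the increment is $\chi[u2]-\chi[u1]$ with $u=w_{<d}$. Since $|Q_{u2}|\equiv0$ and $|Q_{u1}|\equiv1\pmod n$, its absolute value is at least $1/n$.

**An upper bound on $\xi_h$.** The digit $w_d-1$ precedes $w_d$ in two of the three orders, and $w_d+1$ precedes it in one. Telescoping gives
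$$\sum_a\chi(S_a(w))=\sum_d\big(2\chi[w_{<d},w_d-1]+\chi[w_{<d},w_d+1]\big)=\tfrac32\big(\chi(Q)-\chi[w]\big)+\tfrac12\xi_h.$$
Since $|\chi[w]|\le n$, the number $\lambda=2\,\mathbb E|\xi_h|+1$ satisfies $\lambda\le6\Delta+6n+1$.

**A lower bound on $\xi_h$.** Let $\varphi(x)=x^2$ for $|x|\le2\lambda$, and $\varphi(x)=4\lambda|x|-4\lambda^2$ otherwise. This function is convex and differentiable, and $\varphi(x)\le4\lambda|x|$. For $|x|\le\lambda$ it satisfies
$$\varphi(x+\delta)-\varphi(x)-\varphi'(x)\delta\ge\min(\delta^2,\lambda^2),$$
and the left-hand side is nonnegative for all $x$.

Since $\mathbb E|\xi_{d-1}|\le\mathbb E|\xi_h|$, Markov's inequality gives $|\xi_{d-1}|\le\lambda$ with probability at least $1/2$. Independently, $w_d=0$ with probability $1/3$. The linear term has mean zero, so each step increases $\mathbb E\varphi(\xi_d)$ by at least $1/(6n^2)$. Therefore
$$\frac h{6n^2}\le\mathbb E\varphi(\xi_h)\le4\lambda\,\mathbb E|\xi_h|\le2\lambda^2.$$
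Thus $6\Delta+6n+1\ge\sqrt{h/12}\,/\,n$, which implies the claim. ∎
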